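\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{A Table-Lookup Algorithm for Solving Dense Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an $m\times n$ matrix of arbitrary rank with fixed-point entries and a known bound $L\ge\|A\|$. Let $\delta_r$ be the distance from $b$ to the ellipsoid $C_{A,r}=\{Ax:\|x\|\le r\}$, and put $K=1+rL/\max\{\varepsilon,\delta_r\}$. The Triangle Algorithm of Kalantari, Lau and Zhang takes $O(mnK^2)$ operations to find a point of $C_{A,r}$ that is within $\varepsilon$ of $b$ or certifies $b\notin C_{A,r}$. Krylov and accelerated methods take about $mnK$, and their number of matrix-vector products is optimal. We show that their running time is not. For every $\zeta\in(0,1)$ there is a $\gamma>0$ such that a deterministic algorithm takes $\Ot(mnK^{1-\gamma})$ word operations whenever $\log K\le(\log\min\{m,n\})^{1-\zeta}$. Here $\Ot$ hides polynomials in $\log(m+n)$, $\log K$ and the bit length of the input numbers. For larger $K$ we prove a saving that is smaller than a fixed power of $K$. With the appropriate $K$, the same bounds hold for approximating a solution of $Ax=b$ or of the normal equation. They also hold for the minimum-norm least-squares solution, given a lower bound on the least positive singular value. The results are asymptotic, and $\gamma$ is very small.
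\end{abstract}

\section{Introduction}
Iterative methods for a linear system $Ax=b$ spend nearly all of their time multiplying $A$ and $A^T$ by vectors. When $A$ is a dense $m\times n$ matrix, each product takes about $mn$ operations. The analysis of such a method therefore consists of bounding the number of products by a measure $K$ of the difficulty of the system, such as its condition number.

Kalantari, Lau and Zhang \cite{KLZ} approach a system of arbitrary rank through the ellipsoid $C_{A,r}=\{Ax:\|x\|\le r\}$. Their {\it Triangle Algorithm} computes a point of $C_{A,r}$ within $\varepsilon$ of $b$, or a {\it witness} proving $b\notin C_{A,r}$. By enlarging $r$ it obtains an approximate solution of the system or of its normal equation, or a certificate of unsolvability. For a fixed radius it takes $O(K^2)$ products, where $K=1+r\|A\|/\max\{\varepsilon,\delta_r\}$ and $\delta_r$ is the distance from $b$ to $C_{A,r}$. Kalantari \cite{Kal} refines the method and introduces a related family, whose bounds for general matrices are again quadratic in the condition number. Krylov methods such as LSQR \cite{PS}, and accelerated gradient methods, reduce the number of products to $K$, up to logarithms. This count is optimal, see Nemirovsky \cite{Nem} for deterministic methods, and Derezi\'nski, Epperly and Meyer \cite{DEM} and Shamir \cite{Sha} for randomized ones.

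Algorithms that inspect the entries of $A$ can be faster in special situations. Sketching removes the effect of outlying singular values and of a large aspect ratio, see Derezi\'nski and Sidford \cite{DS}. Direct methods take $n^{\omega+o(1)}$ operations, where $\omega\le 9/4$ has been announced \cite{OAI}, and are preferable when $K$ is a large enough power of $n$. For bit complexity on sparse systems, see Kelner \cite{Kel}. However, for a general dense square system with $K=n^{o(1)}$, we know of no published bound that improves on $n^2K$ by more than logarithmic factors.

One may also try to make each product cheaper by preprocessing $A$. The vectors arrive one at a time, so they cannot simply be batched. Table lookup \cite{ADKF,Wil} saves at most two logarithmic factors. Larsen and Williams \cite{LW} save a factor $2^{\Omega(\sqrt{\log n})}$, but over the Boolean semiring, which does not give numerical products. Alman and Vassilevska Williams \cite{AVW} obtain polynomial savings for thin products in which the candidate vectors are known in advance.

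In this article we lower the exponent of $K$ below one when the dimension is large compared with $K$. For each $\zeta\in(0,1)$ there is a $\gamma>0$ such that the tasks of \cite{KLZ} take
\begin{equation}\label{headline}
\Ot\big(mnK^{1-\gamma}\big)\ \text{ operations, provided }\ \log K\le(\log\min\{m,n\})^{1-\zeta}.
\end{equation}
The input is given in fixed point, together with an upper bound on $\|A\|$, which replaces $\|A\|$ in $K$. The operations are on words of logarithmic length, and $\Ot$ hides polynomials in $\log(m+n)$, $\log K$ and the bit length of the input numbers. Thus (\ref{headline}) improves on $mnK$ once $K$ exceeds a sufficiently large power of these quantities. In particular, it applies to a square system with condition number $2^{(\log n)^{0.99}}$. When $K$ is a power of $n$ we do not obtain a fixed $\gamma$, although the saving still exceeds every power of $\log n$.

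The main step is a {\it Table Algorithm} for exact integer products. In the classical method, one lookup accounts for a number of entries that is logarithmic in the size of the table. In ours it accounts for a power of that size, on average over many rows. Several ingredients come from elsewhere. Confining unwanted terms to a small subspace is the principle of interference alignment \cite{CJ}. Averaging along lines is the decoder of matching vector codes \cite{DGY}. Our use of the majority polynomial is analogous to modulus amplification \cite{BT}, and related counting arguments for Kronecker powers appear in \cite{AW,AVW}. Tabulating a polynomial at small residues is due to Kedlaya and Umans \cite{KU}, and its combination with Taylor expansion modulo prime powers to Bhargava et al.\ \cite{BGGKU}. The outer iteration is the extragradient method of Korpelevich \cite{Kor}. We prove all the forms that we need.

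In Section \ref{sec2} we construct the Table Algorithm and bound its complexity. In Section \ref{sec3} we apply it to linear systems. Subsection \ref{sub31} treats membership in $C_{A,r}$, and Subsection \ref{sub32} treats solvability and least squares. We end with some remarks on the limits of the method.

\section{Table Algorithm for Repeated Matrix-Vector Products}\label{sec2}
We count operations on a random access machine with words of $\Theta(\log(m+n))$ bits. Logarithms are to base 2, $[N]=\{1,\dots,N\}$, and $\nu=\min\{m,n\}$. The constructions in this section are over the ring $\Lambda=\mathbb Z/2^\ell\mathbb Z$. Their parameters do not depend on $\ell$, which is chosen at the end.

Suppose we wish to compute $Mv=\sum_jv_jM_j$, where $M_j$ are the columns of $M$ and $v$ is a $0/1$ vector. For each $j$ we will write $v_jI$ as a main term minus an error. Each row of the main term depends on $v$ through a few numbers, which are the same for all $j$. Hence the sum of the main terms can be tabulated in advance. The error is determined by a very small fraction of its rows, so few lookups are needed to remove it.

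\subsection{Separators}
We write $Z[\mathcal R]$ for the submatrix formed by the rows of $Z$ with indices in $\mathcal R$.

\begin{definition}\label{defsep}
A {\it separator} with parameters $(N,s,e,\kappa)$ is a family of $s\times s$ matrices $Z_{uu'}$ over $\Lambda$, indexed by $u,u'\in[N]$, with the following properties.

(1) $Z_{uu}=I$.

(2) $Z_{uu'}=\sum_{c=1}^e\Delta_c(u')E_c(u)$, where $\Delta_c(u')$ is a diagonal $0/1$ matrix independent of $u$, and $E_c(u)$ is a matrix independent of $u'$.

(3) For each $u$ there are a set $\mathcal R_u$ of at most $s/\kappa$ indices and a matrix $B_u$ such that $Z_{uu'}=B_uZ_{uu'}[\mathcal R_u]$ for all $u'\ne u$.
\end{definition}

\begin{prop}\label{propsep}
Let $p$ be an odd prime, and let $a,d,N,\kappa$ be integers with $1\le d<p$, $1\le N\le\binom ad$ and $\kappa\ge2$. Put $q=1+2\kappa p\lceil\log(4\kappa^2)\rceil$. A separator with parameters $(N,p^{aq},pq,\kappa)$ can be computed in time polynomial in $p^{aq}$ and $\ell$.
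\end{prop}
\begin{proof}
Identify $[N]$ with distinct $0/1$ vectors of weight $d$ in $\mathbb F_p^a$. Since $d<p$,
\begin{equation}\label{mv}
u^T(u'-u)\ne0\quad\text{in }\mathbb F_p\quad\text{whenever }u'\ne u.
\end{equation}
Index rows and columns by the $s=p^{aq}$ tuples $(x_0,\dots,x_{q-1})$ of vectors in $\mathbb F_p^a$. Fix $u$. Let $\Pi_i$ be the operator that averages over the line $x_i+\mathbb F_pu$, leaving the other vectors fixed. It is defined over $\Lambda$ because $p$ is odd. For $J\subseteq\{0,\dots,q-1\}$ put
\[
\Pi_J=\prod_{i\in J}\Pi_i\prod_{i\notin J}(I-\Pi_i).
\]
These are mutually annihilating idempotents with sum $I$. On one line, the constant functions and the functions with sum zero are complementary free modules of ranks $1$ and $p-1$. Hence the image of $\Pi_J$ is free of rank $s\Pr(J)$, where $\Pr$ includes each index in $J$ independently with probability $1/p$.

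Define $\chi:\mathbb F_p\to\Lambda$ by $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere. Let $V_i(u')$ be the diagonal matrix with entries $\chi(x_i^T(u'-u))$. It commutes with $\Pi_{i'}$ for $i'\ne i$, and $V_i(u)=I$. If $u'\ne u$, then by (\ref{mv}) the argument of $\chi$ takes each value once on every line. Therefore
\begin{equation}\label{kill}
\Pi_iV_i(u')\Pi_i=0.
\end{equation}

Let $\pi(J)=\sum_{i\in J}i \bmod 2\kappa$, and choose a residue $\pi_0$ with $\Pr(\pi(J)=\pi_0)\le1/(2\kappa)$. Call $J$ {\it full} if $J\setminus\{0\}$ meets every residue class modulo $2\kappa$. Each class has $p\lceil\log(4\kappa^2)\rceil$ members in $[q-1]$, so
\[
\Pr(J\text{ is not full})\le 2\kappa\cdot\frac1{4\kappa^2}=\frac1{2\kappa}.
\]
If $J$ is full, let $i(J)$ be the least positive member of $J$ congruent to $\pi(J)-\pi_0$. Otherwise let $i(J)=0$. Define
\[
Z_{uu'}=\sum_JV_{i(J)}(u')\Pi_J.
\]

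Property (1) is immediate. For (2), let $c=(i,y)$ range over $\{0,\dots,q-1\}\times\mathbb F_p$. Take $\Delta_c(u')$ to be the diagonal indicator of $x_i^Tu'=y$, and take
\[
E_c(u)=\operatorname{diag}\big(\chi(y-x_i^Tu)\big)\sum_{J:\,i(J)=i}\Pi_J.
\]

For (3), let $u'\ne u$. If $J$ is full, (\ref{kill}) shows that the columns of $V_{i(J)}(u')\Pi_J$ lie in the image of $\Pi_{J'}$, where $J'=J\setminus\{i(J)\}$ satisfies $\pi(J')=\pi_0$. If $J$ is not full, they lie in the image of $\Pi_{J\cup\{0\}}+\Pi_{J\setminus\{0\}}$, and neither of these sets is full. Thus all columns of $Z_{uu'}$ lie in the image of $\sum\Pi_J$, the sum being over the sets that are not full or have $\pi(J)=\pi_0$. This image is a free direct summand of rank at most $s/\kappa$. A matrix $U$ whose columns form a basis of it has full column rank modulo 2, so some square submatrix $U[\mathcal R_u]$ is invertible over $\Lambda$. Take $B_u=U\,U[\mathcal R_u]^{-1}$. Both $U$ and $\mathcal R_u$ are found by Gaussian elimination with odd pivots.
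\end{proof}

\subsection{Schemes and Their Composition}
A linear circuit consists of additions and multiplications by constants of $\Lambda$. We apply Kronecker products of linear maps one factor at a time, as in Yates's algorithm \cite{Yat}.

\begin{definition}
A {\it scheme} of {\it width} $w$, {\it height} $R$ and {\it shape} $(D,f)$, with $t$ {\it cells}, consists of linear maps
\[
\Enc:\Lambda^{R\times w}\to\big(\Lambda^{f^D}\big)^t,\qquad \Dec:\Lambda^t\to\Lambda^R,
\]
and a rule assigning {\it addresses} $\theta_{l,1}(v),\dots,\theta_{l,D}(v)\in\mathbb Z^f$ to each $v\in\{0,1\}^w$ and $l\in[t]$. For all $M$ and $v$ it must satisfy
\begin{equation}\label{scheme}
Mv=\Dec\Big(\big\langle\Enc(M)_l,\ \theta_{l,1}(v)\otimes\cdots\otimes\theta_{l,D}(v)\big\rangle_{l\in[t]}\Big).
\end{equation}
We call $\Enc(M)_l$ the {\it content} of cell $l$, the inner product its {\it value}, and $t/R$ the {\it overhead}. The scheme has {\it size} $X$ and {\it work} $W$ if $w\le X$, $tf^D\le RX$, and each of $\Enc$, $\Dec$ has a linear circuit with at most $RXW$ gates.
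\end{definition}

\begin{prop}\label{propamp}
Suppose we are given a separator with parameters $(N,s,e,\kappa)$, and $w$ words in $[N]^h$, any two of which differ in at least $h/2$ positions. Let $Q$ be a positive integer, let $D=2Q-1$, and assume
\[
\eta=w\,(16/\kappa)^{hQ/2}\le1.
\]
Then there is a scheme of width $w$, height $R=s^{hD}$ and shape $(D,e^h+1)$, with overhead at most $1+\eta$, size $2w(2e)^{hD}$ and work $O(hDs)$. The entries of its addresses lie in $[-w,w]$.
\end{prop}
\begin{proof}
Let $(u_1(j),\dots,u_h(j))$ be the $j$-th word. Put $Z_{jj'}=\bigotimes_{i=1}^hZ_{u_i(j)u_i(j')}$. For $c\in[e]^h$ define $\Delta_c(j')$ and $E_c(j)$ by the corresponding Kronecker products. Given $v$, let
\[
Y_j=\sum_{j'}v_{j'}Z_{jj'}=\sum_c\Theta_cE_c(j),\qquad \Theta_c=\sum_{j'}v_{j'}\Delta_c(j').
\]
The matrices $\Theta_c$ are diagonal and do not depend on $j$. For $T\subseteq[h]$ with $|T|\ge h/2$, define $F_{jT}$ and $\Theta_c^{jT}$ like $Y_j$ and $\Theta_c$, but summing only over those $j'$ whose word differs from the $j$-th exactly on $T$. By property (1),
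\[
Y_j=v_jI+F_j,\qquad F_j=\sum_TF_{jT}.
\]
By property (3), applied in the positions of $T$,
\begin{equation}\label{fewrows}
F_{jT}=B_{jT}F_{jT}[\mathcal R_{jT}].
\end{equation}
Here $B_{jT}$ is the Kronecker product of the matrices $B_{u_i(j)}$, $i\in T$, with identities in the other positions. The set $\mathcal R_{jT}$ contains at most a fraction $\kappa^{-h/2}$ of the rows. Neither depends on $v$.

Let $\phi(z)=\sum_{S\subseteq[D]}a_S\prod_{i\in S}z_i$ be the multilinear polynomial that equals the majority function on $\{0,1\}^D$. Its coefficients are integers, $a_S=0$ for $|S|<Q$, and $\phi(\mathbf 1-z)=1-\phi(z)$. For a matrix $Y$, let $\phi[Y]$ be the value of $\phi$ at the $D$ commuting matrices $I\otimes\cdots\otimes Y\otimes\cdots\otimes I$. Put $\epsilon_j=1-2v_j$. Considering $v_j=0$ and $v_j=1$ separately gives $\phi[Y_j]=v_jI+\epsilon_j\phi[\epsilon_jF_j]$. Consequently,
\begin{equation}\label{key}
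Mv=\sum_j\phi[Y_j]M_j-\sum_j\epsilon_j\,\phi[\epsilon_jF_j]M_j.
\end{equation}

We now assign cells to the two sums. Put $E_0(j)=I$. For $c=(c_1,\dots,c_D)$ with $c_i\in\{0\}\cup[e]^h$, let
\[
S(c)=\{i:c_i\ne0\},\qquad M_{jc}=\big(E_{c_1}(j)\otimes\cdots\otimes E_{c_D}(j)\big)M_j.
\]
Consider row $\omega=(\omega_1,\dots,\omega_D)$ of the first sum. It is the value of one cell, with content $\big(a_{S(c)}\sum_jM_{jc}(\omega)\big)_c$. The $i$-th address of this cell consists of a $1$ followed by the $\omega_i$-th diagonal entries of the matrices $\Theta_c$. The first sum thus takes $R$ cells.

For each $j$, the summand of the second sum expands into at most $2^{hD}\le16^{hQ/2}$ terms
\[
a_S\,\epsilon_j^{|S|+1}\,(P_1\otimes\cdots\otimes P_D)M_j,
\]
where $|S|\ge Q$, $P_i=F_{jT_i}$ for $i\in S$, and $P_i=I$ otherwise. By (\ref{fewrows}), such a term is a fixed Kronecker product applied to at most $R\kappa^{-hQ/2}$ of its own rows. Each of these rows $\omega$ is the value of one cell. Its content is $a_SM_{jc}(\omega)$ where $S(c)=S$, and zero for the other $c$. Its addresses are formed as before from $\Theta_c^{jT_i}$ for $i\in S$, and are $(1,0,\dots,0)$ for $i\notin S$. The first address is multiplied by $\epsilon_j^{|S|+1}$. The second sum therefore takes at most $\eta R$ cells. The map $\Dec$ applies the fixed Kronecker products and carries out (\ref{key}).

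Finally, $\Enc$ applies at most $w(2e)^{hD}$ Kronecker products, and $\Dec$ at most $w2^{hD}$. Each has $hD$ factors of order at most $s$ and takes $O(hDsR)$ gates. This gives the stated size and work.
\end{proof}

The addresses of this scheme are much shorter than $v$, but they are still too long to index a table. We shorten them by using another scheme on each address.

\begin{prop}\label{propcomp}
Let $\mathcal S$ be a scheme with parameters $w,R,(D,f),t,X,W$, whose address entries lie in $[-w,w]$. Let $\mathcal S'$ be a scheme with primed parameters and $w'\ge f(2+\lfloor\log w\rfloor)$. Then there is a scheme of width $w$, height $RR'^D$ and shape $(DD',f')$, with overhead $(t/R)(t'/R')^D$, size $XX'^D$ and work $W+1+DW'$.
\end{prop}
\begin{proof}
Write the address entries of $\mathcal S$ in two's complement. Each address becomes a fixed linear function of a vector in $\{0,1\}^{w'}$. Absorb these linear functions into the contents, at one gate per new coefficient.

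Split the rows of the matrix into $R'^D$ groups of $R$ and encode each group with $\mathcal S$. For a fixed cell $l$, the values in all the groups form the product of an $R'^D\times w'^D$ matrix with a vector $\bar\theta_1\otimes\cdots\otimes\bar\theta_D$, where $\bar\theta_i\in\{0,1\}^{w'}$. For each $\bar\theta_i$, equation (\ref{scheme}) for $\mathcal S'$ is an identity between linear maps on $\Lambda^{R'\times w'}$. The Kronecker product of these $D$ identities computes the required product from $t'^D$ cells, with encoder $(\Enc')^{\otimes D}$ and decoder $(\Dec')^{\otimes D}$. Applying $\Dec$ to each group completes the scheme.

The inputs and outputs of $\Enc'$ and $\Dec'$ have at most $R'X'$ coordinates. Hence each Kronecker power takes at most $DW'(R'X')^D$ gates, and it is used $t\le RX$ times. The binary expansion takes at most $t(R'w')^D$ gates, and the copies of each map of $\mathcal S$ at most $R'^DRXW$. Adding these counts gives the stated work. The size bound follows from $tt'^Df'^{DD'}\le RX(R'X')^D$.
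\end{proof}

\subsection{Complexity of the Table Algorithm}

\begin{prop}\label{propfinal}
There is an absolute constant $c_2$ with the following property. Let $k\ge1$ and $G\ge2$ be integers, and suppose $g=\log G\ge2^{c_2k^2}$. Then there is a scheme of width $w\ge G^4$ such that
\begin{equation}\label{params}
t\le \frac{Rw}{G^3},\qquad Df\le2^{O(k)}g,\qquad \log(XW)\le2^{O(k)}g,\qquad \log R\le2^{O(k)}g^{1+1/k}.
\end{equation}
Its circuits, and all the addresses for a given $v$, can be computed in $(\ell RXW)^{O(1)}$ operations. All implied constants are absolute.
\end{prop}
\begin{proof}
Let $\kappa\ge2^8$ be a power of two. We use two kinds of schemes.

First, let $N=4\kappa^{2\kappa}$ and $d=\log N$. Apply Proposition \ref{propsep} with $a=2d$ and a prime $p\in(d,2d]$. Both $e$ and $\log s$ are $\kappa^{O(1)}$. Given $h\ge1$, choose words of $[N]^h$ greedily so that any two differ in at least $h/2$ positions. Each choice excludes at most $2^hN^{h/2}$ words, so we obtain $w=\kappa^{\kappa h}$ of them. Apply Proposition \ref{propamp} with $Q=8\kappa$. Since $16/\kappa\le\kappa^{-1/2}$, we have $\eta\le1/\kappa$. Call the resulting scheme $\mathcal S(h)$. It has $D<16\kappa$, and for an absolute constant $c_0$, which we take to be a power of two,
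\[
f(2+\lfloor\log w\rfloor)\le\kappa^{c_0h},\qquad \log X\le c_0\kappa h\log\kappa,\qquad \log R\le\kappa^{c_0}h,\qquad W\le h\,2^{\kappa^{c_0}}.
\]

Second, apply Proposition \ref{propsep} with $p=3$, $d=1$, $a=N=\kappa^{c_0}$, and fourth parameter $64$. Now $e=O(1)$ and $\log s=O(N)$. Apply Proposition \ref{propamp} to the $N$ words of length one, with $Q=\log(N\kappa)$. Then $\eta=1/\kappa$. The resulting scheme $\mathcal S_*$ has width $\kappa^{c_0}$. Its quantities $Df$ and $\log X$ are $O(\log\kappa)$, while $\log R$ and $\log W$ are $\kappa^{O(1)}$.

Assume $\kappa\ge c_0$, let $\tau\ge1$, and put $h_i=(\kappa/c_0)^i$. Since $c_0h_i=\kappa h_{i-1}$, Proposition \ref{propcomp} composes the chain
\[
\mathcal S(h_{\tau-1}),\ \dots,\ \mathcal S(h_0),\ \mathcal S_*,
\]
starting from the right. The logarithm of the resulting width is
\[
\lambda=\kappa h_{\tau-1}\log\kappa=c_0^{1-\tau}\kappa^\tau\log\kappa.
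\]
In the formulas of Proposition \ref{propcomp}, the scheme $\mathcal S(h_i)$ enters with multiplicity at most $(16\kappa)^{\tau-1-i}$, and $\mathcal S_*$ with multiplicity at most $(16\kappa)^\tau$. Moreover,
\[
(16\kappa)^{\tau-1-i}h_i\le(16c_0)^\tau h_{\tau-1},\qquad (16\kappa)^\tau\le(16c_0)^\tau\kappa h_{\tau-1}.
\]
Sum over the chain. For an absolute integer constant $c_1$, the composite scheme satisfies
\begin{equation}\label{sums}
\log\frac tR\le\frac{c_1^\tau\lambda}{\kappa},\qquad \max\{Df,\log X\}\le c_1^\tau\lambda,\qquad \log R\le c_1^\tau\kappa^{c_1}\lambda,\qquad W\le c_1^\tau\lambda\,2^{\kappa^{c_1}}.
\end{equation}

Take $\tau=c_1k$, and let $\kappa$ be the least power of two for which $\lambda\ge4g$. Then $\kappa^{\tau+1}\ge4g$. If $c_2$ is large enough, this implies $\kappa\ge\max\{2^8,c_0,4c_1^\tau\}$. In particular $t/R\le w^{1/4}\le w/G^3$. The minimality of $\kappa$ gives $\lambda\le2^{\tau+3}g$ and $\kappa\le2c_0(4g)^{1/\tau}$, whence $\kappa^{c_1}=O(g^{1/k})$. The other bounds in (\ref{params}) now follow from (\ref{sums}).

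The separators and the greedy lists of words are computed in time polynomial in $\ell RXW$. The circuits consist of copies of the circuits of Proposition \ref{propamp}, and the addresses are obtained level by level from its formulas. The costs of the levels add, so the exponent in the last assertion does not depend on $k$.
\end{proof}

\begin{theorem}\label{thmprod}{\rm (Product Bounds)}
There is an absolute constant $C\ge2$ with the following property. Let $k\ge1$ and $G\ge2$ be integers such that
\[
\log\nu\ge C^k(\log G)^{1+1/k}.
\]
Any $m\times n$ matrix $M$ with $0/1$ entries can be preprocessed deterministically in $O(mnG^{C^k})$ operations, so that for every $v\in\{0,1\}^n$ the integer vector $Mv$ is computed in $O(mn/G)$ operations.
\end{theorem}
\begin{proof}
Let $g=\log G$. Suppose first that $g\ge2^{c_2k^2}$, and take the scheme of Proposition \ref{propfinal}. Divide the rows of $M$ into groups of $R$, and the columns into {\it blocks} of $w$. Collect the blocks into {\it strips} of $J=\lceil XW\rceil$ blocks each. For $C$ large enough, padding with zeros at most doubles $m$ and $n$. Let $\ell$ be least with $2^\ell>Jw$. Then $\ell\le2^{O(k)}g$, an element of $\Lambda$ fits in a word, and the contribution of a strip to $Mv$ is determined by its residue modulo $2^\ell$.

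Encode each $R\times w$ submatrix. The value of a cell is a multilinear polynomial $P(z)$ in the entries of its addresses. Let $H\le2^{O(k)}g$ be the number of variables, adding unused ones so that $H\ge g$. Put
\[
\delta=\frac g{2H},\qquad \alpha=\Big\lceil\frac\ell g\log\frac1\delta\Big\rceil\le2^{O(k)}.
\]
Write $z=\bar z+2^\alpha y$, where $\bar z\in\{0,\dots,2^\alpha-1\}^H$ and $y\in\mathbb Z^H$. Taylor's formula for a multilinear polynomial gives
\begin{equation}\label{taylor}
P(z)\equiv\sum_{S\subseteq[H],\ |S|<\ell/\alpha}\partial_SP(\bar z)\prod_{i\in S}(2^\alpha y_i)\pmod{2^\ell}.
\end{equation}
The number of terms is at most
\[
\delta^{-\ell/\alpha}(1+\delta)^H\le2^g\cdot2^g=G^2.
\]
For every cell, tabulate the numbers $\partial_SP(\bar z)$ for all $\bar z$ and all these $S$. This takes $2^{O(\alpha H)}=G^{2^{O(k)}}$ operations per cell. Together with the encoding, the preprocessing takes $mnG^{2^{O(k)}}$ operations.

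Given $v$, proceed in three steps.

(1) For each block and each cell, compute the addresses, the vector $\bar z$, and the products in (\ref{taylor}). These are the same for all groups of rows. The cost is $n(\ell RXW)^{O(1)}$, which is at most $mn/G$ for $C$ large enough. This also covers the construction of the circuits.

(2) For each group of rows and each block, evaluate the cells by (\ref{taylor}). This takes $O(tG^2)=O(Rw/G)$ operations for $Rw$ entries of $M$.

(3) For each group of rows and each strip, add the values of corresponding cells over the blocks, and apply $\Dec$ once. Since $\Dec$ is linear, the result is the contribution of the strip. The decoding takes $O(RJ)$ operations for $RJw$ entries of $M$.

Adding the contributions of the strips over the integers gives $Mv$ in $O(mn/G)$ operations.

Now suppose $g<2^{c_2k^2}$. If $g<2^{c_2}$, then $G$ is bounded and ordinary multiplication suffices. Otherwise use the largest $k'$ with $g\ge2^{c_2k'^2}$. Then $k'<k$ and $g^{1/k'}\le2^{4c_2k}$, so the case already proved applies after enlarging $C$.
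\end{proof}

\begin{remark}
The hypothesis on $\nu$ forces $G=\nu^{o(1)}$ as $\nu\to\infty$, so Theorem \ref{thmprod} does not save a fixed power of the dimension, the question raised in \cite{HKNS}. What matters here is that, for fixed $k$, it saves a fixed power of the preprocessing cost per entry. An iterative method can spread that cost over its iterations.
\end{remark}

\section{Application of the Table Algorithm to Linear Systems}\label{sec3}
Let $A$ be an $m\times n$ matrix, let $b\ne0$, and let $L\ge\|A\|$ be given. All input numbers are binary fixed-point numbers with at most $\beta\le m+n$ bits. The notation $\Ot$ hides a fixed polynomial in $\beta+\log(m+n)+\log K$, where $K\ge1$ is the parameter of the statement at hand. Fix an integer $k\ge1$ and put
\begin{equation}\label{Tk}
\gamma_k=\frac1{2C^k},\qquad T_k(K)=\frac{K}{\min\big\{K,\ 2^{(\log\nu)^{k/(k+1)}}\big\}^{\gamma_k}}.
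\end{equation}
The function $T_k$ is nondecreasing, and $T_k(2K)\le2T_k(K)$. None of the implied constants below depends on $k$.

\begin{cor}\label{corprod}
Any $\Ot(K)$ products of $A$ or $A^T$ with vectors having $\Ot(1)$-bit fixed-point entries can be computed exactly in $\Ot(mnT_k(K))$ operations. Each vector may depend on the preceding products.
\end{cor}
\begin{proof}
Let $P$ be the minimum in (\ref{Tk}), and let $G=\lfloor P^{\gamma_k}\rfloor$. If $G<2$, use ordinary multiplication. Otherwise,
\[
C^k(\log G)^{1+1/k}\le(\log P)^{1+1/k}\le\log\nu.
\]
Split the matrices and the vectors according to signs and binary digits, and apply Theorem \ref{thmprod}. The products take $\Ot(mnK/G)$ operations. The preprocessing takes $\Ot(mn\sqrt P)$, and $\sqrt P\le T_k(K)$.
\end{proof}

We next give an iteration that tolerates rounding, so that the vectors remain short.

\begin{prop}\label{propreg}
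Assume $\|A\|\le1$ and $0<\mu\le1$, and put $K=1/\mu$. Let $\mathcal X$ be $\mathbb R^n$ or the unit ball, and let $x^\circ$ minimize
\[
\|Ax-b\|^2+\mu^2\|x-x_0\|^2
\]
over $\mathcal X$. Suppose $\mu$, $\xi>0$ and the entries of $b$ and $x_0$ are rationals with $\Ot(1)$ bits. Then a point $x\in\mathcal X$ with $\|x-x^\circ\|\le\xi$ can be computed in $\Ot(mnT_k(K))$ operations.
\end{prop}
\begin{proof}
For $z=(x,y)$ let
\[
F(z)=\big(\mu(x-x_0)-A^Ty,\ \mu y+Ax-b\big).
\]
This map is $2$-Lipschitz, and $(F(z)-F(z'))^T(z-z')=\mu\|z-z'\|^2$. Put $z^\circ=(x^\circ,(b-Ax^\circ)/\mu)$. Optimality of $x^\circ$ gives $F(z^\circ)^T(z-z^\circ)\ge0$ on $\mathcal X\times\mathbb R^m$. Taking $z=0$ yields $\|z^\circ\|\le\|x_0\|+\|b\|/\mu$.

Let $\mathcal P$ be the projection onto $\mathcal X\times\mathbb R^m$. The extragradient step is
\[
z'=\mathcal P\big(z-\tfrac14F(z)\big),\qquad z''=\mathcal P\big(z-\tfrac14F(z')\big).
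\]
The variational inequalities of the two projections, and the monotonicity of $F$, give
\begin{align*}
\|z''-z^\circ\|^2&\le\|z-z^\circ\|^2-\|z-z''\|^2+\tfrac12F(z')^T(z^\circ-z''),\\
\tfrac12F(z')^T(z'-z'')&\le2(z-z')^T(z'-z'')+\|z-z'\|\,\|z'-z''\|,\\
\tfrac12F(z')^T(z^\circ-z')&\le-\tfrac\mu2\|z'-z^\circ\|^2.
\end{align*}
Adding them and expanding $z-z''=(z-z')+(z'-z'')$, we obtain
\[
\|z''-z^\circ\|^2\le\|z-z^\circ\|^2-\tfrac12\|z-z'\|^2-\tfrac\mu2\|z'-z^\circ\|^2\le\big(1-\tfrac\mu4\big)\|z-z^\circ\|^2.
\]
Thus a step reduces the distance to $z^\circ$ by the factor $1-\mu/8$.

Start at zero and compute each step with error at most $\mu\xi/32$. The accumulated error is at most $\xi/4$, so after $\Ot(K)$ steps the distance to $z^\circ$ is at most $\xi/2$. Project the last $x$ onto $\mathcal X$, rounding so as to remain in $\mathcal X$. The iterates stay within $\|z^\circ\|+\xi$ of $z^\circ$, and a step is a composition of a bounded number of $O(1)$-Lipschitz maps. Hence $\Ot(1)$-bit entries suffice. A step takes four products and $\Ot(m+n)$ other operations. Since $(m+n)K\le2mnT_k(K)$, Corollary \ref{corprod} completes the proof.
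\end{proof}

\subsection{Testing if $b$ Lies in the Ellipsoid $C_{A,r}$}\label{sub31}
Let $\delta_r$ be the distance from $b$ to $C_{A,r}$. Following \cite{KLZ}, a point $Ax$ with $\|x\|\le r$ is a {\it witness} if
\begin{equation}\label{witness}
r\|A^T(b-Ax)\|<\tfrac12\big(\|b\|^2-\|Ax\|^2\big).
\end{equation}
This inequality says that every point of $C_{A,r}$ is strictly closer to $Ax$ than to $b$. Hence $b\notin C_{A,r}$, and $\delta_r\le\|b-Ax\|\le2\delta_r$. After squaring, it can be tested exactly with two ordinary products.

Algorithm \ref{alg1} is stated for $r=1$ and $\|A\|\le1$. The general case is reduced to this one by dividing $A$ by a power of two $L'\in[L,2L)$, dividing $b$ and $\varepsilon$ by $rL'$, and multiplying the output by $r$.

\begin{algorithm}[!htb]
\SetAlgoNoLine
\KwIn{$A$ with $\|A\|\le1$, $b\ne0$, $\varepsilon>0$.}
$x\gets0$, $\mu\gets1$\\
\While{$\|b-Ax\|>\varepsilon$ and $Ax$ is not a witness}{
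$\mu\gets\mu/2$\\
$x\gets$ the point of Proposition \ref{propreg} for the unit ball, with $x_0=0$ and $\xi=\mu^2/8$}
\caption{Testing if $b$ lies in $C_{A,1}$}\label{alg1}
\end{algorithm}

\begin{theorem}\label{thmmem}{\rm (Complexity Bounds)}
Let $r,\varepsilon>0$ and $K=1+rL/\max\{\varepsilon,\delta_r\}$. Without knowledge of $\delta_r$, Algorithm \ref{alg1} computes $x$ with $\|x\|\le r$ such that $\|Ax-b\|\le\varepsilon$ or $Ax$ is a witness. It takes $\Ot(mnT_k(K))$ operations. In particular:

(i) If $0<\zeta<1$ and $\log K\le(\log\nu)^{1-\zeta}$, the choice $k=\lceil1/\zeta\rceil$ gives $\Ot(mnK^{1-\gamma_k})$ operations.

(ii) For every $K$ and $\nu\ge4$, the choice $k=\lceil\sqrt{\log\log\nu}\,\rceil$ gives
\[
\Ot\big(mnK/\min\{K,\nu\}^{\gamma}\big)\ \text{ operations, where }\ \gamma=2^{-O(\sqrt{\log\log\nu})}.
\]
\end{theorem}
\begin{proof}
We work with the scaled problem. If $\|b\|>2$, then $0$ is a witness. So assume $\|b\|\le2$. For $x$ in the unit ball put
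\[
c(x)=A^T(b-Ax),\qquad \psi(x)=\|c(x)\|-c(x)^Tx=\max_{\|x'\|\le1}c(x)^T(x'-x).
\]
Condition (\ref{witness}) is equivalent to $\psi(x)<\frac12\|b-Ax\|^2$. Since $c$ is $1$-Lipschitz and $\|c\|\le3$ on the ball, $\psi$ is $5$-Lipschitz there.

The minimizer $x^\circ$ of Proposition \ref{propreg} satisfies $(c(x^\circ)-\mu^2x^\circ)^T(x'-x^\circ)\le0$ for all $x'$ in the ball. Thus
\[
\psi(x^\circ)\le\mu^2\big(\|x^\circ\|-\|x^\circ\|^2\big)\le\mu^2/4,
\]
and the computed point satisfies $\psi(x)\le\mu^2$. If the loop continues after this point, then
\[
\max\{\varepsilon,\delta_r\}\le\|b-Ax\|\le\sqrt2\,\mu.
\]
Hence the loop ends, and every value of $\mu$ that it uses has $1/\mu=O(K)$. There are $O(1+\log K)$ passes, each taking $\Ot(mnT_k(K))$ operations.

In (i) we have $k/(k+1)\ge1-\zeta$, so the minimum in (\ref{Tk}) is $K$. In (ii) we have $(\log\nu)^{-1/(k+1)}\ge2^{-k}$, so the minimum is at least $\min\{K,\nu\}^{2^{-k}}$.
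\end{proof}

\subsection{Solvability of $Ax=b$ and Least Squares}\label{sub32}
Let $x_*$ be the minimum-norm least-squares solution, let $\Delta=\|Ax_*-b\|$, and let $\sigma_*$ be the least positive singular value of $A\ne0$. Parts (i)--(iii) of the next theorem correspond to the three parts of the main theorem of \cite{KLZ}. Part (iv) corresponds to its bound for a point well inside the ellipsoid, which is quadratic in $K$.

\begin{theorem}\label{thmsolve}
Let $\varepsilon>0$. Each of the following tasks can be performed deterministically in $\Ot(mnT_k(K))$ operations, with the indicated $K$. In particular, the bounds (i) and (ii) of Theorem \ref{thmmem} apply to each of them.

(i) If $Ax=b$ is solvable, compute $x$ with $\|Ax-b\|\le\varepsilon$ and $\|x\|\le2\|x_*\|$. Here $K=1+L\|x_*\|/\varepsilon$, and $\|x_*\|$ need not be known.

(ii) Compute $x$ with $\|A^TAx-A^Tb\|\le\varepsilon$ and $\|x\|\le\|b\|^2/\varepsilon$. Here $K=1+L\|b\|/\varepsilon$.

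(iii) Given $0<\sigma\le\sigma_*$, compute $x$ with $\|x-x_*\|\le\varepsilon$. Here $K=L/\sigma$. This point satisfies
\[
\|Ax-b\|-L\varepsilon\le\Delta\le\|Ax-b\|,
\]
so $\|Ax-b\|>L\varepsilon$ certifies that $Ax=b$ is unsolvable.

(iv) If $C_{A,r}$ contains the ball of radius $\rho>0$ about $b$ in the range of $A$, compute $x$ with $\|x\|\le r$ and $\|Ax-b\|\le\varepsilon$. Here $K=rL/\rho$, and $\rho$ need not be known.
\end{theorem}
\begin{proof}
Proof of (i): If $\varepsilon\ge\|b\|$, return $0$. Otherwise start with a power of two $r\in(\|b\|/(2L),\|b\|/L]$, so that $r\le\|x_*\|$. Run Algorithm \ref{alg1}, and double $r$ whenever it returns a witness. A witness proves $r<\|x_*\|$. Thus every radius used is at most $2\|x_*\|$, and there are $O(1+\log K)$ of them. Theorem \ref{thmmem} bounds each run.

Proof of (ii): If $\varepsilon\ge L\|b\|$, return $0$. Otherwise choose a fixed-point number $\mu$ between $3\varepsilon/(4\|b\|)$ and $\varepsilon/\|b\|$, and let $x^\circ=(A^TA+\mu^2I)^{-1}A^Tb$. Since $t/(t^2+\mu^2)\le1/(2\mu)$ for $t\ge0$,
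\[
\|x^\circ\|\le\frac{\|b\|}{2\mu}\le\frac{2\|b\|^2}{3\varepsilon},\qquad \|A^T(b-Ax^\circ)\|=\mu^2\|x^\circ\|\le\frac\varepsilon2.
\]
Divide $A$, $b$ and $\mu$ by $L'$. Apply Proposition \ref{propreg} with $\mathcal X=\mathbb R^n$, $x_0=0$ and $\xi=\min\{\varepsilon/(2L^2),\|b\|^2/(3\varepsilon)\}$, the latter computed from the unscaled data.

Proof of (iii): Consider the map
\[
\Phi(x_0)=(A^TA+\sigma^2I)^{-1}(A^Tb+\sigma^2x_0),
\]
which Proposition \ref{propreg} approximates after scaling. It satisfies
\[
\Phi(x_0)-x_*=\sigma^2(A^TA+\sigma^2I)^{-1}(x_0-x_*).
\]
Hence $\Phi$ is nonexpansive. It maps the range of $A^T$ into itself, and there it at least halves the distance to $x_*$. Starting from $0$, apply it $j$ times, each time with error at most $\varepsilon/(2j)$. The result is within $2^{-j}\|x_*\|+\varepsilon/2$ of $x_*$. Since $\|x_*\|\le\|b\|/\sigma$, it suffices to take $j=\lceil\log(2+2\|b\|/(\sigma\varepsilon))\rceil=\Ot(1)$. The bounds on $\Delta$ follow from the triangle inequality.

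Proof of (iv): The ellipsoid is convex and symmetric about the origin. Therefore it also contains the ball of radius $\rho$ about the origin in the range of $A$, which gives $r\sigma_*\ge\rho$. Moreover, $Ax_*=b$ and $\|x_*\|\le r$. Run the procedure of (iii) with tolerance $\varepsilon/(2L)$ for $\sigma=L,L/2,L/4,\dots$. Each time, project the result onto the ball of radius $r$, with error at most $\varepsilon/(2L)$ and remaining in the ball, and test whether $\|Ax-b\|\le\varepsilon$. The cost of a trial does not depend on whether $\sigma\le\sigma_*$, and the test succeeds once this holds. All trials thus have $L/\sigma\le2K$, and there are $O(1+\log K)$ of them.
\end{proof}

\begin{remark}
There is no conflict with the lower bounds of \cite{Nem,DEM,Sha}. Our algorithms still use $\Ot(K)$ products, but they read the entries of $A$ in order to answer each product in fewer than $mn$ operations. All table entries and table indices fit in a bounded number of words, so the saving does not come from arithmetic on very long numbers.
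\end{remark}

\section*{Concluding Remarks}
We have considered the tasks for which the Triangle Algorithm was designed: membership in $C_{A,r}$, approximate solution, least squares, and certification of unsolvability. For fixed-point input and $\log K\le(\log\min\{m,n\})^{1-\zeta}$, the exponent of $K$ in their complexity is strictly less than one, compared with two for the Triangle Algorithm and one for Krylov methods.

The method has clear limits. The exponent $\gamma_k$ is tiny and the required dimensions are enormous, so we claim no practical advantage and report no experiments. The tables occupy more memory than $A$, by a factor of up to $\Ot(\sqrt K)$. The bounds do not exploit sparsity, and for very unequal $m$ and $n$ sketching can be faster. Finally, the height of the scheme in Proposition \ref{propfinal} is superpolynomial in the saving $G$. A scheme of polynomial height with the other properties for fixed $k$ would extend (\ref{headline}) to all $K\le\min\{m,n\}$. We leave its existence open.

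\end{document}
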